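# Horizon-free Quantum Algorithms for Markov Decision Processes

Claude

*Autonomous unpublished manuscript*

## Abstract

We study planning in a time-independent Markov decision process (MDP) whose transition probabilities can be queried entry by entry. Consider a discounted MDP with $S$ states, $A$ actions, effective horizon $H$, and at most $k$ successors per state-action pair. We give a quantum algorithm that finds a policy within $\epsilon H$ of optimal at every state, together with its exact value function, using
$$\tilde O\Big(S^{1.5}\sqrt{A\min\{k,1/\epsilon\}}+S^{1.5}\sqrt k\Big)$$
queries. The horizon enters only through polylogarithmic factors. Classical algorithms need $\Omega(S^2A)$ queries. We prove that our bound is optimal, up to polylogarithmic factors, whenever $k\le A/\epsilon$, which covers arbitrary dense transitions when $A\ge\epsilon S$. At a cost polynomial in $1/\epsilon$, the algorithm extends to time-independent finite-horizon MDPs. All results concern query complexity, not running time.

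## 1. Introduction

Markov decision processes are the standard model of sequential decisions under uncertainty. Their transition tables have $S^2A$ entries, and a classical planner must in general read a constant fraction of them (Chen & Wang, 2017; Luo et al., 2025).

Quantum algorithms can read fewer. In the exact dynamics setting, where entries are queried in superposition, Luo et al. (2025) obtained a speedup on $A$ with QVI-1 and a further speedup on $S$ with QVI-2. In the generative model setting, speedups were obtained by Wang et al. (2021), Luo et al. (2025) and Doriguello (2026). These algorithms rest on value iteration and pay a polynomial in $H$. Once $H\ge\sqrt{SA}$, their bounds on entry queries are no better than reading the whole table.

Less is known without this factor. Apers & de Wolf (2020) solve undirected Laplacian systems in sublinear time, but that problem involves no choice of actions. The interior point method of Apers & Gribling (2023) solves a linear program with $n$ constraints and $d$ variables using $\tilde O(d\sqrt n)$ row queries. For an MDP this gives $\tilde O(S^{2.5}\sqrt A)$ entry queries, which is worse in $S$ than the classical bound.

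This leaves the following question: *can the quantum speedups on both $S$ and $A$ be kept when the horizon is long?* Our contributions are as follows.

- We give a **Quantum Cutting-plane Planning** algorithm, **QCP**, with the complexity stated in the abstract (Theorems 3.7 and 3.8). If a query returns a whole transition row, it needs only $\tilde O(S\sqrt A)$ queries, a factor $\sqrt S$ fewer than the interior point method.
- We prove a lower bound that matches when $k\le A/\epsilon$ (Theorem 3.1). Outside this range a gap remains. In particular, we obtain no speedup for dense transitions with constantly many actions.
- We remove the polynomial dependence on $H$ for time-independent finite-horizon MDPs (Theorem 4.1).

| Method | Entry queries |
|---|---|
| Classical | $S^2A$ |
| QVI-1 (Luo et al., 2025) | $S^2\sqrt A\,H$ |
| QVI-2 (Luo et al., 2025) | $S^{1.5}\sqrt A\,H^2/\epsilon$ |
| Doriguello (2026), with $\sqrt S$ queries per sample | $S^{1.5}\sqrt A\,H^{1.5}/\epsilon$ |
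| Apers & Gribling (2023) | $S^{2.5}\sqrt A$ |
| **QCP** [Theorem 3.8] | $S^{1.5}\sqrt{A\min\{S,1/\epsilon\}}+S^2$ |
| **Lower bound** [Theorem 3.1] | $S^{1.5}\sqrt{A\min\{S,1/\epsilon\}}$ |

*Table 1. Query complexities for accuracy $\epsilon H$ in dense discounted MDPs, omitting polylogarithmic factors. Finite-horizon algorithms are applied after truncation.*

QCP combines the inscribed-ellipsoid method (Tarasov et al., 1988) with a reweighted search in the spirit of Clarkson (1995). Blikstad et al. (2022) used cutting planes with quantum search for bipartite matching. Two ingredients are new here.

The first is that every value function can be perturbed so that its Bellman inequalities hold with a margin. At constant $\epsilon$, an inequality can be tested to within this margin using $\tilde O(\sqrt S)$ queries, whatever the horizon.

The second is a potential that remembers earlier iterates. It ensures that a violated inequality which is expensive to find yields correspondingly more progress.

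## 2. Preliminaries

**Notations.** We assume $S\ge3$, $A\ge2$ and $0<\epsilon\le1/3$. The symbols $\tilde O$ and $\tilde\Omega$ hide powers of $\log(SAH/\epsilon)$. "High probability" means failure probability at most $(SAH/\epsilon)^{-C}$ for a large constant $C$. An unmarked norm is Euclidean, and $1_i$ is the $i$-th standard basis vector.

**MDP preliminaries.** Fix a discount $\gamma\in[1/2,1)$, and put $H=1/(1-\gamma)$ and $\lambda=(1-\gamma)/\gamma\le1$. A *row* is a state-action pair $e=(i,a)$. It has a reward $r_e\in[0,1]$ and a transition distribution $P_e$ with at most $k\le S$ nonzero entries.

We divide values by $H$, so that $v^\pi,v^*\in[0,1]^S$. A policy is *$\epsilon$-optimal* if $v^\pi\ge v^*-\epsilon$. The *slack* of $e=(i,a)$ at $x\in\mathbb R^S$ is
$$s_e(x)=\lambda(x_i-r_e)-\sum_jP_{ej}(x_j-x_i)=u_e^{\mathrm T}x-\lambda r_e,\qquad u_e=(1+\lambda)1_i-P_e .$$
Note that $\|u_e\|_1\le3$.

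If a set $\mathcal R$ contains a row of every state, $v^{\mathcal R}$ denotes the optimal value using only these rows. It increases with $\mathcal R$, and $s_e(v^{\mathcal R})\ge0$ for $e\in\mathcal R$.

Let $e_i^*$ be the rows of an optimal policy and $P_*$ its transition matrix. For a probability vector $q$, the vector $\mu^{\mathrm T}=q^{\mathrm T}((1+\lambda)I-P_*)^{-1}$ satisfies
$$\mu\ge0,\qquad \sum_i\mu_i=1/\lambda,\qquad \sum_i\mu_i\,s_{e_i^*}(x)=q^{\mathrm T}(x-v^*).\tag{1}$$

**Quantum preliminaries.** We use the oracle of Luo et al. (2025) without its time index:
$$O_{\mathcal{QM}}:|e\rangle|j\rangle|0\rangle|0\rangle\mapsto|e\rangle|j\rangle|r_e\rangle|P_{ej}\rangle .$$
Operations that do not involve the oracle are free. Repeated Grover search reads a whole row with $\tilde O(\sqrt{Sk})$ queries. We need two further tools.

**Theorem 2.1** (Summation; van Apeldoorn et al., 2024). The sum of $n$ nonnegative numbers can be estimated to relative error $\delta$, with high probability, using $\tilde O(\sqrt{n/\delta})$ queries.

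**Theorem 2.2** (Amplitude amplification; Brassard et al., 2002). Suppose a circuit accepts with unknown probability $\beta$. For any $m\ge1$, there is a procedure with $O(m)$ calls that returns either nothing or a sample of the circuit's output conditioned on acceptance. It returns a sample with probability $O(m^2\beta)$, and with probability at least $1/2$ if $\beta\ge1/m^2$.

## 3. Exact Dynamics Setting

We begin with the bound that we aim to match. All proofs are in Appendix A.

**Theorem 3.1** (Quantum lower bound). For every $\gamma\in[1/2,1)$, finding an $\epsilon$-optimal deterministic policy with probability $2/3$ requires $\Omega\big(S^{1.5}\sqrt{A\min\{k,1/\epsilon\}}\big)$ queries to $O_{\mathcal{QM}}$.

For the algorithm, set
$$p=\lceil\log_2S\rceil,\qquad\epsilon_0=\frac{\epsilon}{6p},\qquad\alpha=\frac{\epsilon_0}{16\ln H}.$$

### 3.1. Speedup on $S$

For an array $d$ with $d_{ii}=0$ and $d_{ij}>0$ for $j\ne i$, define
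$$\rho_{ij}(d)=\frac1S\sum_l\frac{d_{ij}}{d_{ij}+d_{il}},\qquad\tau_{ij}(d)=d_{ij}\,\rho_{ij}(d)\qquad(j\ne i).$$
Each $\tau_{ij}$ is convex, being a sum of quadratic-over-linear functions. If $j$ is the $n$-th nearest state to $i$, then $\rho_{ij}\ge n/(2S)$. Hence
$$\sum_{j\ne i}1/\rho_{ij}(d)\le2S(1+\ln S).\tag{2}$$

**Lemma 3.2** (Margin). Let $v\in[0,1]^S$, and let $d_{ij}=|v_i-v_j|+\lambda$ for $j\ne i$. There is a vector $x$ with $v\le x\le v+\epsilon_0$ and $|x_i-x_j|\le2d_{ij}$ such that every row $e=(i,a)$ with $s_e(v)\ge0$ satisfies
$$s_e(x)\ge\alpha\Big(\lambda+\sum_{j\ne i}P_{ej}\tau_{ij}(d)\Big).\tag{3}$$

Thus high relative accuracy is needed only on the few states whose values are closest to that of $i$. The next lemma exploits this.

**Lemma 3.3** (Estimation with unequal tolerances). Given $\Delta_j\in\mathbb R$ and $t_j>0$ with $\sum_j|\Delta_j|/t_j\le Q$, one can estimate $\sum_jP_{ej}\Delta_j$ to within $\sum_jP_{ej}t_j$, with high probability, using $\tilde O(\sqrt Q\log(2+Q))$ queries.

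### 3.2. Speedup on $A$

The algorithm keeps a set $\mathcal R$ of rows that it has read completely. Its main subroutine receives a compact convex set $X\subseteq[0,2]^S$ of candidate value vectors and tries to collect rows that exclude them.

**Feasible region.** For a symmetric matrix $M$, write $d_{ij}=M_{ii}+M_{jj}-2M_{ij}$. Let $Z(\mathcal R)$ be the set of pairs $z=(x,M)$ such that
$$x\in X,\qquad M\succeq\tfrac\lambda2I,\qquad M_{ii}\le2,\qquad|x_i-x_j|\le2d_{ij},$$
and (3) holds for all $e\in\mathcal R$. This set is compact and convex, and on it $\lambda\le d_{ij}\le8$ for $j\ne i$.

**Potential.** Let $\eta=1/\ln(8/\lambda)<1/2$ and $\psi(t)=32(t/8)^{1-\eta}$. Then $4t\le\psi(t)\le11t$ on $[\lambda,8]$. Let $\mathcal C(\mathcal R)$ be the following list of pairs $(u,s)$, each consisting of a vector and a concave function of $z$:
$$(u_e,\ s_e(x))\ \ \text{for }e\in\mathcal R,\qquad(1_i,\ x_i+1),\qquad(1_i-1_j,\ \psi(d_{ij})+x_i-x_j)\ \ \text{for }i\ne j.$$
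Given positive semidefinite matrices $C$ and $N$, which we call a *padding*, define
$$\Phi^{C,N}_{\mathcal R}(z)=\ln\det(M+N)+\max_{B\succ0}\big\{\ln\det B:\ \|Bu\|\le s(z)+\|Cu\|\ \text{ for all }(u,s)\in\mathcal C(\mathcal R)\big\}.$$
This function is concave in $z$ and can only decrease when rows are added. Write $\Phi_{\mathcal R}=\Phi^{0,0}_{\mathcal R}$. The matrix $B$ attaining $\Phi_{\mathcal R}(z)$ satisfies
$$\|B1_i\|\le3,\qquad\|B(1_i-1_j)\|\le13d_{ij}.\tag{4}$$

The subroutine runs in $K=O(\log(SAH/\epsilon))$ phases. Phase $c$ starts by recording a *checkpoint*, which consists of the current $\mathcal R_c$, $z_c=(x_c,M_c)$, $B_c$ and $d^c$, and the quantities $\hat\rho^c,\sigma_c,\theta_c$ defined below.

Let $\mathcal B$ be the set of powers of two in $[1,2S]$, and let $\zeta=1/(2K|\mathcal B|)$. Summing over the checkpoints recorded so far, put
$$\Psi_{\mathcal R}=\Phi_{\mathcal R}+\zeta\sum_c\sum_{b\in\mathcal B}\Theta_{cb},\qquad\Theta_{cb}(z)=b\Big(\Phi^{bB_c,\,bM_c}_{\mathcal R}(z)-\Phi_{\mathcal R_c}(z_c)-2S\ln b\Big).$$
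The *current point* $z=(x,M)$ is a maximizer of $\Psi_{\mathcal R}$ on $Z(\mathcal R)$, and $B$ is the matrix attaining $\Phi_{\mathcal R}(z)$. Both are recomputed, without queries, whenever a row or a checkpoint is added.

**Useful rows.** Let $\hat\rho$ be the entrywise minimum of $\rho(d)$, all $\rho(d+bd^c)$ with $b\in\mathcal B$, and all $\hat\rho^c$. For any row $e=(i,a)$, define
$$\sigma(e)=\alpha\Big(\lambda+\sum_{j\ne i}P_{ej}\hat\rho_{ij}d_{ij}\Big),\qquad\theta(e)=\max\{\sigma(e),\|Bu_e\|\},\qquad\hat\theta(e)=\min\{\theta(e),\min_c\theta_c(e)\}.$$
Every row already in $\mathcal R$ has slack at least $\theta(e)$. We look for rows with smaller slack, graded by the *levels* $b\in\mathcal L=\{1\}\cup16\mathcal B$:

| Level | $e$ is *clearly useful* if | $e$ is *useful* if |
|---|---|---|
| $b=1$ | $s_e(x)\le\theta(e)/4$ | $s_e(x)\le\theta(e)/2$ |
| $b\ge16$ | $s_e(x)\le-b\hat\theta(e)$ | $s_e(x)\le(\sigma(e)-b\hat\theta(e))/3$ |

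**Lemma 3.4** (Test). For each level there is a test that, with high probability, accepts every clearly useful row and accepts only useful rows. It uses $\tilde O\big(\sqrt{S\min\{k,1/\epsilon\}}\big)$ queries.

**Lemma 3.5** (Progress). Suppose that every row added during a phase is useful at some level when it is added. Then $S$ plus the sum of these levels is at most a known bound $W=\tilde O(S)$.

---

**Algorithm 1: Refute$(X)$.** Return *success* as soon as $Z(\mathcal R)=\emptyset$.

1. For $c=1,\dots,K$:
   1. Record checkpoint $c$. Set $n_i=1$ for every state $i$.
   2. Draw $T'$ uniformly from $\{0,\dots,T-1\}$, where $T=\tilde O(S)$, and perform $T'$ trials.
2. Return *failure*.

A *trial* consists of the following steps.

1. Draw $b\in\mathcal L$ uniformly. Draw each power of two $m\le4\sqrt W$ with probability $1/(2m)$, and with the remaining probability end the trial.
2. Form the circuit that samples a state $i$ with probability proportional to $n_i$ and searches its actions for a row passing the level-$b$ test. This search uses Theorem 2.2 with parameter $\sqrt{2A}$.
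3. Amplify this circuit with parameter $m$. If it returns $e=(i,a)$, read $e$, add it to $\mathcal R$, and increase $n_i$ by one.

---

**Proposition 3.6** (Refutation). With high probability, Refute reads $\tilde O(S)$ rows and calls the test $\tilde O(S\sqrt A)$ times. Moreover:

(a) If it succeeds, then some $x$ with $v^{\mathcal R}\le x\le v^{\mathcal R}+\epsilon_0$ lies outside $X$.

(b) If some probability vector $q$ satisfies $q^{\mathrm T}(x-v^*)\le0$ for all $x\in X$, then it succeeds with high probability.

The subroutine does not need to know $q$.

### 3.3. The planning algorithm

---

**Algorithm 2: QCP$(\mathcal M,\epsilon)$.**

1. Read one row of each state, and let $\mathcal R$ be the set of these rows.
2. Repeat the following stage $O(p\log(1/\epsilon))$ times:
   1. Set $v^0=v^{\mathcal R}$ and $[t_-,t_+]=[0,2]$.
   2. While $t_+-t_->\epsilon_0$, let $t$ be the midpoint and run Refute on $X=\{x\in[0,2]^S:\|x-v^0\|_p\le t\}$, starting with no checkpoints. Set $t_-=t$ on success and $t_+=t$ on failure.
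3. Return $v^{\mathcal R}$ and a policy $\hat\pi$ attaining it.

---

**Theorem 3.7** (Correctness of QCP). With high probability, $\hat\pi$ is $\epsilon$-optimal and the returned vector equals $v^{\hat\pi}$.

**Theorem 3.8** (Complexity of QCP). QCP can be run with
$$\tilde O\Big(S^{1.5}\sqrt{A\min\{k,1/\epsilon\}}+S^{1.5}\sqrt k\Big)$$
queries to $O_{\mathcal{QM}}$. If each query instead returns a whole row, $\tilde O(S\sqrt A)$ queries suffice.

In particular, $\tilde O(S^2\sqrt A)$ entry queries always suffice, with polylogarithmic dependence on both $H$ and $1/\epsilon$.

## 4. Finite-horizon MDPs

In this section $H$ is the length of an undiscounted episode, and $V_0^*\in[0,H]^S$ is the optimal total reward. We require the transitions and rewards to be time-independent, since otherwise the input itself grows with $H$.

**Theorem 4.1.** Let $H\ge\lceil32/\epsilon^2\rceil$. Using
$$\tilde O\big(S^{1.5}(\sqrt A\,\epsilon^{-3.5}+\sqrt k\,\epsilon^{-2})\big)$$
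queries, one can with high probability estimate $V_0^*$ to within $\epsilon H$ at every state. The same algorithm finds a policy, randomized through an independent clock, whose expected total reward is at least $V_0^*-\epsilon H$ from every initial state.

For smaller $H$, QVI-2 already uses $\tilde O(S^{1.5}\sqrt A\,\epsilon^{-5})$ queries.

## 5. Conclusion

When $k\le A/\epsilon$, the quantum query complexity of discounted planning is $\tilde\Theta\big(S^{1.5}\sqrt{A\min\{k,1/\epsilon\}}\big)$, with no polynomial dependence on the horizon. Two questions remain. One is whether the term $S^{1.5}\sqrt k$, which pays for reading the selected rows, is necessary. The other is whether the bound can be achieved in running time, since QCP solves $\tilde O(S)$ convex programs between its queries.

## A. Proofs

### A.1. Proof of Theorem 3.1

Let $n=\lfloor S/3\rfloor$, and let $m=2t+1$ be the largest odd integer not exceeding $\min\{k,n,1/(3\epsilon)\}$. Take $n$ source states with reward $0$, $n$ absorbing good states with reward $1$, and $n$ absorbing bad states with reward $0$. Any remaining states are isolated.

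Each source row is uniform on $m$ of the good and bad states. It has type 1 if $t+1$ of them are good, and type 0 if $t$ are. Each source has exactly one row of type 1. Choosing another row loses $\gamma/m>\epsilon$, so an $\epsilon$-optimal policy identifies all rows of type 1.

Relate a row of type 0 to each row obtained by moving one entry from a bad state to an unused good state. This relation has degree $(t+1)(n-t)$ on both sides. At a position where two related rows differ, the numbers of their neighbours that differ there are $t+1$ and $n-t$, in some order. Computing the type therefore has adversary bound at least $\sqrt{(t+1)(n-t)}=\Omega(\sqrt{mS})$ (Ambainis, 2002).

The policy determines the parity of the number of sources whose type-1 action lies in the first half of the actions. This function is the composition of parity on $n$ bits, a search problem with adversary bound $\Omega(\sqrt A)$, and the type function. The adversary bound of a composition of partial Boolean functions is at least the product of their bounds (Høyer et al., 2007; Kimmel, 2013). This gives $\Omega(n\sqrt A\sqrt{mS})$. ∎

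### A.2. Proofs of Lemmas 3.2–3.4

**Proof of Lemma 3.2.** Define $\phi$ on $[0,1]$ by $\phi(0)=0$, $\phi'(1)=0$ and
$$\phi''(t)=-\frac1S\sum_l\frac1{|t-v_l|+\lambda}.$$
Then $\phi$ and $\phi'$ take values in $[0,2\ln H]$, because $1+1/\lambda=H$. Put $x_i=v_i+2\alpha\phi(v_i)+3\epsilon_0/4$. Since $4\alpha\ln H=\epsilon_0/4$, the bounds on $x$ and on $|x_i-x_j|$ follow.

Let $j\ne i$. For $t$ between $v_i$ and $v_j$ we have $|t-v_l|+\lambda\le d_{ij}+d_{il}$, so $-\phi''(t)\ge\rho_{ij}/d_{ij}$. Also $(v_j-v_i)^2\ge d_{ij}^2-2\lambda d_{ij}$ and $\rho_{ij}\le1$. Taylor's theorem gives
$$\phi(v_j)-\phi(v_i)\le\phi'(v_i)(v_j-v_i)-\tfrac12\tau_{ij}+\lambda .$$
If $s_e(v)\ge0$, then $\sum_jP_{ej}(v_j-v_i)\le\lambda$. Therefore
$$s_e(x)\ge\lambda\Big(\frac{3\epsilon_0}4-4\alpha\ln H-2\alpha\Big)+\alpha\sum_{j\ne i}P_{ej}\tau_{ij}.$$
Since $\alpha\le\epsilon_0/8$, the bracket is at least $\alpha$. ∎

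**Proof of Lemma 3.3.** Discard the indices with $|\Delta_j|\le t_j$. Group the others by the sign of $\Delta_j$ and by the power of two $L$ for which $L<|\Delta_j|/t_j\le2L$. There are $O(\log(2+Q))$ groups, and each has at most $Q/L$ members. Estimate each group's sum to relative error $1/(2L)$, which takes $\tilde O(\sqrt Q)$ queries by Theorem 2.1. Every index contributes at most $P_{ej}t_j$ to the error. ∎

**Proof of Lemma 3.4.** Reading the row gives a test with $\tilde O(\sqrt{Sk})$ queries. It remains to give one with $\tilde O(\sqrt{S/\epsilon})$ queries.

The array $\hat\rho$ is a minimum of $O(K^2|\mathcal B|)$ arrays of the form $\rho(\cdot)$. By (2), $\sum_j1/\hat\rho_{ij}=\tilde O(S)$. Apply Lemma 3.3 with $t_j=\alpha\hat\rho_{ij}d_{ij}/100$. For any known $y$ with $|y_i-y_j|\le\tilde O(1)\,d_{ij}$, it estimates $u_e^{\mathrm T}y$ to within $\sigma(e)/100$ using $\tilde O(\sqrt{S/\epsilon})$ queries.

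Taking $y=x$ gives an estimate of $s_e(x)$. Next take $y=Bg$ for $\tilde O(1)$ independent standard Gaussian vectors $g$. By (4), these satisfy the required bound with high probability. With high probability, the root mean square of the numbers $u_e^{\mathrm T}Bg$ is also within $1\%$ of $\|Bu_e\|$ for every row.

Theorem 2.1 estimates $\sigma(e)$ to within $1\%$. We thus obtain $\theta(e)$ to within $2\%$. The same procedure applied to the checkpoints gives each $\theta_c(e)$, and hence $\hat\theta(e)$.

At level 1, accept if the estimates satisfy $s_e\le3\theta/8$. At level $b\ge16$, accept if they satisfy $s_e\le\sigma/4-b\hat\theta/2$. The stated errors give both guarantees. ∎

### A.3. Stability of the potential

Put $\xi=1/100$.

**Lemma A.1.** There is $c_0=\Omega(\eta)$ with the following property. Fix a padding $(C,N)$, sets $\mathcal R\subseteq\mathcal R'$, and points $z\in Z(\mathcal R)$ and $z'\in Z(\mathcal R')$ with midpoint $\bar z$. Let $B$ and $B'$ attain $\Phi^{C,N}_{\mathcal R}(z)$ and $\Phi^{C,N}_{\mathcal R'}(z')$. Then the *gain*
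$$g=2\Phi^{C,N}_{\mathcal R}(\bar z)-\Phi^{C,N}_{\mathcal R}(z)-\Phi^{C,N}_{\mathcal R'}(z')$$
is nonnegative. If $g\le c_0$, then for every vector $u$:

(i) $(1-\xi)(M+N)\preceq M'+N\preceq(1+\xi)(M+N)$;

(ii) $(1-\xi)\|Bu\|\le\|B'u\|\le(1+\xi)\|Bu\|$;

(iii) $|u^{\mathrm T}(x'-x)|\le\xi\|B'u\|$.

*Proof.* Let $\delta=(x'-x)/2$. For a pair in $\mathcal C(\mathcal R)$, denote the values of its function at $z,z',\bar z$ by $s,s',\bar s$. We claim that
$$\bar s\ge\frac{s+s'}2,\qquad\bar s^2\ge ss'+\frac\eta6(u^{\mathrm T}\delta)^2.\tag{5}$$
The first inequality is concavity. For the affine functions in the list, $\bar s^2=ss'+(u^{\mathrm T}\delta)^2$.

For the remaining functions, write the values of $\psi(d_{ij})$ at $z$ and $z'$ as $h-w$ and $h+w$. Its value $h+\Gamma$ at $\bar z$ is their power mean with exponent $1/(1-\eta)\in[1,2]$. The two-point inequality (Ball et al., 1994) says that the squared power mean with exponent $r\in[1,2]$ is at least $h^2+(r-1)w^2$. So $(h+\Gamma)^2\ge h^2+\eta w^2$. Since $\Gamma\le h$, this gives $h\Gamma\ge\eta w^2/3$. Moreover, $s+s'\ge h$, because $|x_i-x_j|\le\psi(d_{ij})/2$ at both points. Hence
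$$\bar s^2=\Big(\frac{s+s'}2+\Gamma\Big)^2\ge ss'+(w+u^{\mathrm T}\delta)^2+\frac{\eta w^2}3,$$
which implies (5). Both inequalities in (5) persist when $\|Cu\|$ is added to $s$, $s'$ and $\bar s$.

Write $B^2=F^{\mathrm T}F$ and $B'^2=F^{\mathrm T}E^2F$, with $E$ positive diagonal. By (5), the triangle inequality and Cauchy–Schwarz, the square roots of both
$$F^{\mathrm T}\Big(\frac{I+E}2\Big)^2F\qquad\text{and}\qquad F^{\mathrm T}EF+\frac\eta6\delta\delta^{\mathrm T}$$
are feasible in the definition of $\Phi^{C,N}_{\mathcal R}(\bar z)$.

Let $f(t)=\ln\frac{(1+t)^2}{4t}\ge0$, and let $\nu_l$ be the eigenvalues of $(M+N)^{-1}(M'+N)$. Computing the two determinants gives
$$g\ge\sum_lf(\nu_l)+\max\Big\{\sum_lf(E_{ll}),\ \ln\Big(1+\frac\eta6\,\delta^{\mathrm T}(F^{\mathrm T}EF)^{-1}\delta\Big)\Big\}.$$
If $g$ is at most a sufficiently small constant times $\eta$, then every $\nu_l$ and $E_{ll}$ lies in $[1-\xi,1+\xi]$, and $\delta^{\mathrm T}B'^{-2}\delta\le\xi^2/4$. These are (i)–(iii). ∎

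**Lemma A.2.** For every checkpoint $c$, every $b\in\mathcal B$ and every $\mathcal R\supseteq\mathcal R_c$, we have $0\le\Theta_{cb}\le4S$ on $Z(\mathcal R)$. Consequently, $|\Psi_{\mathcal R}|=\tilde O(S)$ on $Z(\mathcal R)$.

*Proof.* The matrix $bB_c$ is feasible for the padded problem, and $M+bM_c\succeq bM_c$. This gives $\Theta_{cb}\ge0$.

For the upper bound, use induction on $c$. The point $z_c$ maximizes $\Phi_{\mathcal R_c}+\Xi$, where $\Xi$ is the contribution of the earlier checkpoints. The function $\Xi$ is concave, and $0\le\Xi\le2S$ by induction and the choice of $\zeta$. For $z\in Z(\mathcal R)$, let $y=(z+bz_c)/(1+b)\in Z(\mathcal R_c)$. Then
$$\Phi_{\mathcal R_c}(y)-\Phi_{\mathcal R_c}(z_c)\le\Xi(z_c)-\Xi(y)\le\frac{2S}{1+b}.$$

Let $B$ be feasible for the padded problem at $z$. For $(u,s)\in\mathcal C(\mathcal R_c)$, concavity gives
$$\|Bu\|\le s(z)+b\,s(z_c)\le(1+b)s(y).$$
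So $B/(1+b)$ is feasible at $y$ without padding, and
$$\Phi^{bB_c,\,bM_c}_{\mathcal R}(z)\le\Phi_{\mathcal R_c}(y)+2S\ln(1+b).$$
It follows that $\Theta_{cb}(z)\le2S+2Sb\ln(1+1/b)\le4S$.

Finally, all functions in $\mathcal C(\mathcal R)$ are at least $\alpha\lambda$ on $Z(\mathcal R)$, so $B=(\alpha\lambda/3)I$ is always feasible. Together with (4), the constraints on $M$ and Hadamard's inequality, this gives $-2S\ln(3/(\alpha\lambda))\le\Phi_{\mathcal R}\le S\ln6$. ∎

### A.4. Proof of Lemma 3.5

Let $e$ be useful at level $b$, let $\mathcal R'=\mathcal R\cup\{e\}$, and suppose $Z(\mathcal R')\ne\emptyset$. Let $z$ and $z'$ be the current points before and after the addition. We show that
$$\Psi_{\mathcal R}(z)-\Psi_{\mathcal R'}(z')\ge c_0\zeta b/16.\tag{6}$$
The lemma then follows from Lemma A.2, since a final addition that empties $Z$ has level at most $32S$.

Because $\Psi_{\mathcal R}(\bar z)\le\Psi_{\mathcal R}(z)$, we have
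$$\Psi_{\mathcal R}(z)-\Psi_{\mathcal R'}(z')\ge g_0+\zeta\sum_c\sum_{b'\in\mathcal B}b'g_{cb'}.\tag{7}$$
Here $g_0$ is the gain without padding, and $g_{cb'}$ is the gain with padding $(b'B_c,b'M_c)$. Write $s=s_e(x)$ and $s'=s_e(x')$, and omit the argument $e$ elsewhere.

*Case 1: $b=1$.* Suppose $g_0\le c_0$. By (i), $\tau(d')\ge(1-3\xi)\tau(d)$, so (3) gives $s'\ge(1-3\xi)\sigma$. By (ii), $s'\ge\|B'u_e\|\ge(1-\xi)\|Bu_e\|$. By (iii), $s\ge(1-\xi)s'\ge(1-4\xi)\theta$. This contradicts usefulness, so $g_0>c_0$.

*Case 2: $b\ge16$ and $\hat\theta=\theta$.* Since $\sigma\le\theta$, usefulness gives $s\le-b\theta/4$. The point $z''=z+(4/b)(z'-z)$ lies in $Z(\mathcal R)$ and satisfies
$$u_e^{\mathrm T}(x''-x)=\tfrac4b(s'-s)\ge\theta\ge\|Bu_e\|.$$
This is incompatible with (ii) and (iii) for the pair $z,z''$. Apply (7) to that pair, with both row sets equal to $\mathcal R$. It gives $\Psi_{\mathcal R}(z)-\Psi_{\mathcal R}(z'')>c_0$. By concavity, $\Psi_{\mathcal R}(z)-\Psi_{\mathcal R}(z')>c_0b/4$. Since $\Psi_{\mathcal R'}\le\Psi_{\mathcal R}$, (6) follows.

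*Case 3: $b\ge16$ and $\hat\theta=\theta_c$.* Put $b'=b/16$ and suppose $g_{cb'}\le c_0$. Let $D=d+b'd^c$ and $D'=d'+b'd^c$. By (i), $D'$ lies entrywise within a factor $1\pm\xi$ of $D$. Hence $\rho(D')\ge(1-2\xi)\hat\rho$. Using $d'\le D'$ and $d_{ij}'^2/D'_{ij}\ge D'_{ij}-2b'd^c_{ij}$, we get
$$\tau_{ij}(d')\ge\frac{d_{ij}'^2}{D'_{ij}}\,\rho_{ij}(D')\ge\hat\rho_{ij}\big((1-3\xi)d_{ij}-2b'd^c_{ij}\big).$$
Since $\hat\rho\le\hat\rho^c$, constraint (3) yields $s'\ge(1-3\xi)\sigma-2b'\theta_c$.

The padded constraint for $e$ and (iii) give $|s-s'|\le\xi(s'+b'\theta_c)$. Therefore
$$s\ge(1-4\xi)\sigma-3b'\theta_c>(\sigma-b\theta_c)/3,$$
which contradicts usefulness. So $g_{cb'}>c_0$, and (7) gives (6). ∎

### A.5. Proof of Proposition 3.6

By the $O(m^2\beta)$ bound in Theorem 2.2, with high probability every returned row is useful at the chosen level. We stop the analysis at the first subroutine error. Lemma 3.5 then bounds the number of rows read.

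There are at most $KT=\tilde O(S)$ trials. Their parameters $m$ are independent, are at most $4\sqrt W$, and have mean $O(\log W)$. With high probability they sum to $\tilde O(S)$, so the test is called $\tilde O(S\sqrt A)$ times.

**Part (a).** Apply Lemma 3.2 to $v=v^{\mathcal R}$. Let $M$ be the matrix with entries $\min\{v_i,v_j\}$, plus $\frac\lambda2I$. Then $M\succeq\frac\lambda2I$, $M_{ii}\le2$, and $d_{ij}=|v_i-v_j|+\lambda$ for $j\ne i$. So $(x,M)\in Z(\mathcal R)$ unless $x\notin X$.

**Part (b).** Take $\mu$ from (1), and fix a phase. Define
$$w_i=\mu_i\min_c\theta_c(e_i^*),\qquad R=\sum_iw_i,\qquad\omega_i=\frac{w_i}{2R}+\frac1{2S}.$$
These quantities do not change during the phase. Since $\alpha\lambda\le\theta_c\le9$, we have $\alpha\le R\le9/\lambda$.

At any moment, let $\hat R=\sum_i\mu_i\hat\theta(e_i^*)\le R$. If the phase ends at that moment, $\hat R$ is the next value of $R$. Call the moment *active* if $Z(\mathcal R)\ne\emptyset$ and $\hat R\ge R/2$.

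*Step 1: at an active moment, some level carries enough weight.* Let $G_b$ be the set of states $i$ for which $e_i^*$ is clearly useful at level $b$. We claim that some $b\in\mathcal L$ satisfies
$$b\,\omega(G_b)\ge c_1:=\frac1{272|\mathcal L|}.\tag{8}$$
If $G_b$ is nonempty for the largest level, this follows from $\omega_i\ge1/(2S)$. Suppose it is empty. By (1) and the assumption on $X$,
$$\sum_i\mu_i\Big(\tfrac14\hat\theta(e_i^*)-s_{e_i^*}(x)\Big)\ge\frac{\hat R}4\ge\frac R8 .$$
A term with $i\notin G_1$ is negative. Any other term is at most $17bw_i$, where $b$ is the largest level with $i\in G_b$. Thus $\sum_b17b\,w(G_b)\ge R/8$, which proves (8).

*Step 2: few moments are active.* Let $Y$ be the sum of the levels of the rows added in this phase, plus $W\sum_i\omega_i\ln n_i$. It starts at $0$ and never decreases. By Lemma 3.5, $\sum_in_i\le W$ and $Y\le W(1+\ln W)$.

At an active moment, take $b$ from (8), and let $\beta$ be the acceptance probability of the level-$b$ circuit. Each $i\in G_b$ contributes at least $n_i/(2W)$ to $\beta$. In particular, $\beta\ge1/(2W)$, so some permitted $m$ lies in $[\beta^{-1/2},2\beta^{-1/2}]$. The trial chooses this pair $(b,m)$ and returns a row with probability at least $\sqrt\beta/(8|\mathcal L|)$.

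Conditioned on this event, the expected increase of $Y$ is at least
$$b+W\sum_{i\in G_b}\frac{n_i}{2W\beta}\cdot\frac{\omega_i}{2n_i}\ \ge\ b+\frac{c_1}{4b\beta}\ \ge\ \sqrt{\frac{c_1}\beta}.$$
Every trial begun at an active moment therefore increases $Y$ by at least $\sqrt{c_1}/(8|\mathcal L|)=\tilde\Omega(1)$ in expectation. Hence the expected number of such trials is $\tilde O(S)$, however long the phase is run.

*Step 3: the phases make progress.* Choose $T$ to be ten times this bound. The phase ends at a uniformly random one of the first $T$ moments, which is active with probability at most $1/10$. So, given the past, each phase empties $Z(\mathcal R)$ or halves $R$ with probability at least $9/10$.

The quantity $R$ never increases, and it can halve at most $\log_2(9/(\alpha\lambda))$ times. By a Chernoff bound, $K=O(\log(SAH/\epsilon))$ phases suffice with high probability. ∎

### A.6. Proofs of Theorems 3.7 and 3.8

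Consider one stage, and let $g=v^*-v^0\ge0$. We may assume $g\ne0$. Since $S^{1/p}\le2$, we have $\|g\|_p\le2$.

If $t\le\|g\|_p$, take $q_i$ proportional to $g_i^{p-1}$. Hölder's inequality gives $q^{\mathrm T}(x-v^0)\le q^{\mathrm T}g$ on $X$, so Refute succeeds by Proposition 3.6(b). Thus $t_+\ge\|g\|_p$ throughout the stage.

By Proposition 3.6(a), success at $t$ implies $\|v^{\mathcal R}-v^0\|_p\ge t-2\epsilon_0$. At the end of the stage, the improvement $y=v^{\mathcal R}-v^0$ therefore satisfies $0\le y\le g$ and $\|y\|_p\ge\|g\|_p-3\epsilon_0$. If $\|g\|_p\ge6p\epsilon_0=\epsilon$, then
$$\|g-y\|_p^p\le\|g\|_p^p-\|y\|_p^p\le\Big(1-\big(1-\tfrac1{2p}\big)^p\Big)\|g\|_p^p\le\tfrac12\|g\|_p^p .$$
After $O(p\log(1/\epsilon))$ stages, $\|v^*-v^{\mathcal R}\|_\infty\le\epsilon$. All rows of $\hat\pi$ have been read, so its value is known exactly. This proves Theorem 3.7.

Refute is called $\tilde O(1)$ times. With high probability, QCP therefore makes $\tilde O(S\sqrt A)$ tests and reads $\tilde O(S)$ rows, and we abort it if it exceeds these budgets. Lemma 3.4 and the cost of reading a row give the bound on entry queries. With row queries, each test and each reading costs $O(1)$. This proves Theorem 3.8. ∎

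### A.7. Proof of Theorem 4.1

We randomize the horizon, as in Carr (1998). Let $n=\lceil32/\epsilon^2\rceil$, $\lambda=n/H\le1$ and $\gamma=1/(1+\lambda)$. Consider an episode with $n$ periods. In each period we repeatedly either end the period, with probability $1-\gamma$, or take one step of the MDP.

The total number of steps $L$ has mean $H$ and variance $n(1+\lambda)/\lambda^2\le2H^2/n$. Hence $\mathbb E|L-H|\le\epsilon H/4$. A policy for either episode can be run in the other, by simulating or ignoring the clock and acting arbitrarily afterwards. This changes its expected reward by at most $\epsilon H/4$.

We construct the policy backwards over the periods. Let $Hy_j$ be its expected reward in the last $j$ periods, with $y_0=0$. If it uses the stationary policy $\pi$ in the first of these periods, then
$$y_j=(1-\gamma)\big(y_{j-1}+r_\pi/n\big)+\gamma P_\pi y_j .$$
So $y_j$ is the normalized discounted value of $\pi$ for the rewards $y_{j-1}(i)+r_{(i,a)}/n\in[0,j/n]$. QCP with accuracy $\epsilon/(2n)$ chooses $\pi$ and returns $y_j$ exactly.

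The optimal normalized value is 1-Lipschitz in the rewards in the supremum norm, so the errors over the $n$ periods add to at most $\epsilon/2$. The resulting policy loses at most $\epsilon H/2$ in the randomized episode, and hence at most $\epsilon H$ in the original one. Likewise, $\|Hy_n-V_0^*\|_\infty\le\epsilon H$. Applying Theorem 3.8 to each of the $n$ periods gives the query bound. ∎
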